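# QUADRATIC CONVERGENCE AND OPTIMAL ORDERS FOR GENERALIZED SEMI-INFINITE MIN-MAX PROBLEMS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polak, Qi, and Sun obtained Q-order 3/2 for generalized semi-infinite min-max problems with strongly convex components. We give a Q-quadratically convergent algorithm that, in each iteration, evaluates the Hessians of the components at one point and their gradients at two. The components must have Lipschitz Hessians, and the outer function must be smooth and nondecreasing. Neither convexity nor an isolated solution is needed: it suffices that the iterates be bounded and accumulate at a local minimizer satisfying an error bound. The algorithm belongs to a family in which each schedule of evaluations yields an explicit order. For schedules with at most $n+1$ points per iteration, where $n$ is the number of variables, no deterministic method can guarantee a higher order, even on strongly convex problems. In particular, 3/2 is optimal for one point per iteration.

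**Key words.** generalized min-max problems, semi-infinite optimization, error bounds, quadratic convergence, optimal order of convergence

**AMS subject classifications.** 65K05, 90C34, 90C47, 90C60

## 1. Introduction.

A generalized semi-infinite min-max problem asks for

$$\mathbf P\qquad \min_{x\in\mathbb R^n} f(x),\qquad f(x):=F(\psi(x)),\tag{1.1}$$

where $F:\mathbb R^m\to\mathbb R$ is smooth and

$$\psi^j(x):=\max_{y\in Y_j}\phi^j(x,y),\qquad j=1,\dots,m.\tag{1.2}$$

Exact penalty functions for semi-infinite programs have this form, as do sums of squared constraint violations. We call the $\phi^j$ the *components*. Their derivatives are always taken with respect to $x$.

The Newton method of Polak, Mayne, and Higgins [13, 14] replaces each component by its quadratic Taylor polynomial. Polak, Qi, and Sun [15] extended it to $\mathbf P$. Their Algorithm 5.4, which we call the *PQS algorithm*, converges with Q-order 3/2 when the problem is strongly convex and the iterates are bounded [15, Theorem 5.7].

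For finitely many components, more is known. The corresponding method for nonlinear programs converges quadratically under the convexity hypotheses of Fukushima, Luo, and Tseng [7]. It has order 3/2 under a constraint qualification and quadratic growth [1]. Linear and sublinear rates for higher-order models are given in [3, 11].

For infinite index sets, quadratic rates are usually obtained by reducing the problem locally to a finite one, which requires nondegenerate maximizers in (1.2); see [9, 16]. Without such a reduction, the closest recent result is that of Gebken and Ulbrich [8], who allow nonconvex components and evaluate only one active component at a time. With quadratic models and an isolated minimizer of quadratic growth, their serious steps attain, locally, any R-order below 3/2.

Our standing hypothesis is the following.

*Assumption 1.1.*

(a) $F$ has a locally Lipschitz gradient, and $\partial_jF\ge0$ for all $j$.

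(b) The sets $Y_j$ are nonempty and compact, and $\nabla\phi^j$, $\nabla^2\phi^j$ are continuous in $(x,y)$. For bounded $X\subset\mathbb R^n$, $\phi^j$ is Lipschitz on $X\times Y_j$, and $\nabla^2\phi^j(\cdot,y)$ is Lipschitz on $X$, uniformly in $y$.

(c) We are given nested finite sets $Y_{j,N}\subset Y_j$, $N\ge0$, and numbers $\Delta(N)$ decreasing strictly to $0$, such that each point of $Y_j$ lies within $\Delta(N)$ of $Y_{j,N}$.

Adding the next hypothesis gives the convex setting of [15], with its Lipschitz conditions read jointly in $(x,y)$. We use it only where it is stated.

*Assumption 1.2.* $F$ is convex with a locally Lipschitz Hessian, and $\partial_jF\ge c_F>0$. The maps $\nabla\phi^j$, $\nabla^2\phi^j$ are Lipschitz on $X\times Y_j$ for bounded $X$. The eigenvalues of all $\nabla^2\phi^j(x,y)$ lie in a fixed compact subset of $(0,\infty)$.

Our construction rests on two observations. First, under quadratic growth, a model error $\varepsilon$ moves a minimizer by $O(\sqrt\varepsilon)$. Second, if values, gradients, and Hessians are computed at distances $\eta\le\eta'\le\eta''$ from the solution, then the resulting model has error $O(\eta\eta'\eta'')$ near the solution. Hence it pays to refresh values and gradients while keeping the Hessians.

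A *schedule* is a pair $(s,G)$, where $s\ge1$ and $0\in G\subset\{0,\dots,s-1\}$. An iteration following it evaluates the components at points $z_0,\dots,z_{s-1}$, their gradients at the $z_k$ with $k\in G$, and their Hessians at $z_0$. The function $F$ is regarded as known. With $k':=\max\{l\in G:l\le k\}$, let

$$\tau_0:=1,\qquad \tau_{k+1}:=\tfrac12(\tau_k+\tau_{k'}+1).\tag{1.3}$$

Then $\tau_{k+1}-\tau_k=2^{k'-k-1}$, and we set

$$\tau=\tau(s,G):=\tau_s=1+\sum_{k=0}^{s-1}2^{k'-k-1}.\tag{1.4}$$

| Evaluations in addition to those at $z_0$ | $\tau$ |
|---|---|
| none | $3/2$ |
| values at one point | $7/4$ |
| values and gradients at one point | $2$ |
| values at $s-1$ points | $2-2^{-s}$ |
| values and gradients at $s-1$ points | $1+s/2$ |

Our main result, Theorem 4.3, shows that Q-order $\tau$ is attained under Assumption 1.1 whenever the iterates are bounded and accumulate at a local minimizer satisfying the error bound (2.5). This covers the setting of [15], and also nonconvex problems with nonisolated solutions. No condition is placed on the maximizers in (1.2).

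The quadratic rate costs one more evaluation of values and gradients, and one more subproblem, than an iteration of the PQS algorithm. Theorem 5.1 shows that extra evaluations are unavoidable: for $s\le n+1$, no deterministic method following $(s,G)$ can guarantee an order above $\tau$, even under Assumption 1.2.

Several ingredients are borrowed. Reuse of Hessians goes back to Shamanskii [17] (see also [2]), and reevaluation of values alone to the second-order correction [6]. The discretization test follows [14, 15]. Regularization by a power of the residual is a familiar device for nonisolated solutions [19]. Lemma 2.3 is a perturbed form of estimates in [4, 5], and Theorem 5.1 uses a resisting oracle in the sense of [12].

Section 2 collects the first-order tools. Section 3 states the algorithm and proves global convergence, and section 4 establishes its order. Section 5 shows that this order is optimal. Section 6 returns to the PQS algorithm, with a sufficient condition for quadratic convergence and analytic examples on which it is slower. Section 7 concludes.

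## 2. Optimality conditions and error bounds.

Assumption 1.1 is in force from now on, and $B(x,\rho)$ denotes a closed ball. Let $\hat Y_j(x)$ be the set of maximizers in (1.2). By Danskin's theorem and the chain rule (see [15, section 2]), the directional derivative $f'(x;\cdot)$ is the support function of

$$\partial f(x):=\sum_j\partial_jF(\psi(x))\operatorname{conv}\{\nabla\phi^j(x,y):y\in\hat Y_j(x)\}.$$

A point $x$ is *stationary* if $0\in\partial f(x)$. Replacing $Y_j$ by $Y_{j,N}$ defines $\psi_N$ and $f_N$. On bounded sets,

$$|f_N-f|=O(\Delta(N)).\tag{2.1}$$

Consider functions $g=F\circ\psi_g$ with $\psi_g^j(x)=\max_{y\in Z_j}\chi^j(x,y)$, where the $Z_j$ are compact. We call a family of such functions *uniform* if $\chi^j,\nabla\chi^j,\nabla^2\chi^j$ are continuous and, for $x$ in any bounded set, bounded independently of $g$. For example, $f$ and all the $f_N$ form a uniform family. Define

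$$\ell_g(x,h):=\sum_j\partial_jF(\psi_g(x))\Big[\max_{y\in Z_j}\{\chi^j(x,y)+\langle\nabla\chi^j(x,y),h\rangle\}-\psi^j_g(x)\Big],$$

$$d_g^\gamma(x):=\arg\min_h\{\ell_g(x,h)+\tfrac\gamma2\|h\|^2\},\qquad\gamma\ge1.$$

The function $\ell_g(x,\cdot)$ is convex and vanishes at $0$. For finite $Z_j$, $d_g^\gamma(x)$ is computed by a convex quadratic program. The optimality condition for $d=d^\gamma_g(x)$ is

$$\ell_g(x,h)\ge\ell_g(x,d)-\gamma\langle d,h-d\rangle\qquad\forall h.\tag{2.2}$$

A *descent step for $g$* takes $x$ to $x^+=x+d_g^\gamma(x)$, where $\gamma$ is the first of $1,2,4,\dots$ for which

$$g(x^+)\le g(x)-\tfrac\gamma2\|x^+-x\|^2.\tag{2.3}$$

**LEMMA 2.1.** *For a uniform family and a bounded set $X$, there are constants $K,\Gamma$ such that the following hold for all $g$ in the family and $x,w\in X$.*

(i) *If $h=w-x$, or $h=d_g^\gamma(x)$ for some $\gamma\ge1$, then $|g(x+h)-g(x)-\ell_g(x,h)|\le K\|h\|^2$.*

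(ii) *The descent step from $x$ ends with $\gamma\le\Gamma$, and $g(x^+)\le g(x)-\|d_g^1(x)\|^2/(2\Gamma)$.*

(iii) *If $1\le\gamma\le\Gamma$ and $d=d^\gamma_g(x)$, then*

$$g(w)\ge g(x+d)-K(\|d\|^2+\|w-x-d\|^2).\tag{2.4}$$

*Proof.* Write $d^\gamma=d_g^\gamma(x)$. Taking $h=0$ in (2.2) gives $\gamma\|d^\gamma\|^2\le-\ell_g(x,d^\gamma)=O(\|d^\gamma\|)$, so the $d^\gamma$ are uniformly bounded. Part (i) now follows from Taylor's theorem for the $\chi^j$ and for $F$.

By (i), $g(x+d^\gamma)\le g(x)-(\gamma-K)\|d^\gamma\|^2$, so (2.3) holds once $\gamma\ge2K$. Add (2.2) for $d^\gamma$ with $h=d^1$ to (2.2) for $d^1$ with $h=d^\gamma$. By the Cauchy–Schwarz inequality,

$$(\|d^1\|-\|d^\gamma\|)(\|d^1\|-\gamma\|d^\gamma\|)\le0.$$

Thus $\|d^1\|\le\gamma\|d^\gamma\|$, and (ii) follows from (2.3).

For (iii), take $h=w-x$ in (2.2), apply (i) to both sides, and enlarge $K$. □

**DEFINITION 2.2.** *Let $\hat x$ minimize $f$ on a ball $B(\hat x,\rho)$, $\rho>0$. Put $\hat f:=f(\hat x)$, $S:=\{x\in B(\hat x,\rho):f(x)=\hat f\}$, and $e(x):=\operatorname{dist}(x,S)$. The* error bound *holds at $\hat x$ if, for some $\kappa$ and all $x$ near $\hat x$,*

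$$e(x)\le\kappa\operatorname{dist}(0,\partial f(x)).\tag{2.5}$$

Suppose that $f$ is convex and $f-\hat f\ge c\,e^2$ near $\hat x$, with $c>0$. Then $c\,e(x)^2\le f(x)-\hat f\le\|\xi\|e(x)$ for every $\xi\in\partial f(x)$, which gives (2.5). In particular, (2.5) holds under Assumption 1.2, which makes $f$ strongly convex [15, Lemma 3.3]. A nonconvex example with nonisolated minimizers is $\max_{|y|\le1}y(\|x\|^2-1)$.

**LEMMA 2.3.** *Suppose that the error bound holds at a local minimizer $\hat x$. Fix a uniform family, and let $\Gamma$ correspond to $X=B(\hat x,1)$. There are $\varepsilon_0,K_0>0$ with the following property. Let $\|x-\hat x\|\le\varepsilon_0$, $0<\nu\le\varepsilon_0$, and $b:=e(x)+\nu$. If $g$ belongs to the family and $|g-f|\le\nu^2$ on $B(x,2b)$, then for $1\le\gamma\le\Gamma$ the vector $d=d_g^\gamma(x)$ satisfies*

$$\|d\|\le K_0b,\qquad g(x+d)-\hat f\le K_0b^2,\qquad e(x)\le K_0(\|d\|+\nu).\tag{2.6}$$

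*Proof.* Choose $\varepsilon_0\le1/5$ so that $f\ge\hat f$ and (2.5) hold on $B(\hat x,5\varepsilon_0)$. This ball contains $B(x,2b)$. Let $P(h):=\ell_g(x,h)+\frac\gamma2\|h\|^2$, and let $x+v$ be a point of $S$ nearest to $x$. By (2.2), $P(d)\le P(v)-\frac12\|d-v\|^2$.

If $\|d-v\|\le b$, then $\|d\|\le2b$. Otherwise put $\bar v:=v+b(d-v)/\|d-v\|$, so that $\|\bar v\|\le2b$. Convexity of $P$ and Lemma 2.1(i) give

$$\tfrac b2\|d-v\|\le P(v)-P(\bar v)\le g(x+v)-g(x+\bar v)+O(b^2)\le2\nu^2+O(b^2).$$

Hence $\|d\|=O(b)$ in both cases. The second estimate follows from

$$g(x+d)\le g(x)+P(v)+O(b^2)\le g(x+v)+O(b^2)\le\hat f+O(b^2).$$

For the third, put $a:=\|d\|+\nu$ and $u:=x+d$. We may assume that $a<e(x)$, so that $B(u,e(x))\subset B(x,2b)$. By (2.4), with $K\ge2$,

$$f(w)\ge f(u)-K(a^2+\|w-u\|^2)\qquad\forall w\in B(u,e(x)).$$

Let $w$ minimize $f+2K\|\cdot-u\|^2$ on this ball. Comparison with $u$ gives $\|w-u\|\le a$. Thus $w$ is an interior point, and $4K(u-w)\in\partial f(w)$. By (2.5), $e(x)\le\|x-w\|+e(w)\le(2+4\kappa K)a$. □

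**COROLLARY 2.4.** *If the error bound holds at a local minimizer $\hat x$, then there is $c_0>0$ such that*

$$f(x)-\hat f\ge c_0e(x)^2\quad\text{for all }x\text{ near }\hat x.\tag{2.7}$$

*Proof.* Apply Lemma 2.3 to a descent step for $g=f$, and let $\nu\downarrow0$. Then $x^+$ is near $\hat x$, so $f(x)-\hat f\ge f(x)-f(x^+)\ge\frac12\|x^+-x\|^2\ge e(x)^2/(2K_0^2)$. □

## 3. An algorithm with one Hessian evaluation per iteration.

Fix a schedule $(s,G)$. Given $N$ and $z_0,\dots,z_k$, put $H^j(y):=\nabla^2\phi^j(z_0,y)$ and

$$\chi_k^j(z_k+h,y):=\phi^j(z_k,y)+\langle\nabla\phi^j(z_{k'},y)+H^j(y)(z_k-z_{k'}),h\rangle+\tfrac12\langle h,H^j(y)h\rangle.\tag{3.1}$$

Our model of $f$ is

$$g_k(w):=F(\Psi_k(w)),\qquad\Psi_k^j(w):=\max_{y\in Y_{j,N}}\chi^j_k(w,y).\tag{3.2}$$

**ALGORITHM 3.1** (for problem (1.1), (1.2)).

**Parameters.** A schedule $(s,G)$, with $\tau_k$ and $\tau$ as in (1.3), (1.4).

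**Data.** $x_0\in\mathbb R^n$.

**Step 0.** Put $i=0$ and $N=0$.

**Step 1.** Compute $r:=\min\{\|d^1_{f_N}(x_i)\|,\frac12\}$. If

$$\Delta(N)\le r^{2\tau},\tag{3.3}$$

put $N_i=N$, $r_i=r$, and go to Step 2. Otherwise increase $N$ by one and repeat Step 1.

**Step 2.** Put $z_0=x_i$, $\eta_k=r^{\tau_k}$, and $\mu_k=\eta_{k+1}/\eta_k$. For $k=0,\dots,s-1$, compute $z_{k+1}$ by either of the following rules:

(A) minimize $g_k(w)+\mu_k\|w-z_k\|^2$ subject to $\|w-z_k\|^2\le\eta_k^2/\mu_k$;

(B) take $1+\lceil(\ln\mu_k)^2\rceil$ descent steps for $g_k$, starting from $z_k$.

**Step 3.** If

$$f_N(z_s)\le f_N(x_i)-r^{5/2},\tag{3.4}$$

put $x_{i+1}=z_s$. Otherwise obtain $x_{i+1}$ from $x_i$ by one descent step for $f_N$. Increase $i$ by one and go to Step 1.

*Remark.* (a) Rule (B) requires only convex quadratic programs, even when $\mathbf P$ is nonconvex. It makes no further evaluations of the components.

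(b) Under Assumption 1.2, let $\tilde F$ be the quadratic Taylor polynomial of $F$ at $\psi_N(z_k)$. In rule (A) we then allow $g_k$ to be replaced by the convex function

$$\tilde g_k(w):=\min\{\tilde F(p):p\ge\Psi_k(w)\}.\tag{3.5}$$

This device comes from [15], where it is credited to Rockafellar. It turns (A) into a single convex quadratically constrained quadratic program in $(w,p)$. For $z_0,\dots,z_k$ in a bounded set and $\|w-z_k\|$ small, $\nabla\tilde F(\Psi_k(w))>0$, so $p=\Psi_k(w)$ is optimal in (3.5). Therefore

$$\tilde g_k(w)=\tilde F(\Psi_k(w))=g_k(w)+O(\|w-z_k\|^3).\tag{3.6}$$

**THEOREM 3.2.** *Suppose that Assumption 1.1 holds. If Algorithm 3.1 generates a bounded infinite sequence, then $N_i\to\infty$, $r_i\to0$, and every accumulation point is stationary. If Step 1 is repeated indefinitely at $x_i$, then $x_i$ is stationary.*

*Proof.* By (3.4) and Lemma 2.1(ii), there is $c>0$ such that

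$$f_{N_i}(x_{i+1})\le f_{N_i}(x_i)-cr_i^{5/2}\qquad\forall i.$$

If $N_i$ were eventually equal to some $N$, then (3.3) would bound $r_i$ away from zero. This would give $f_N(x_i)\to-\infty$, contradicting boundedness. Hence $N_i\to\infty$.

Since $2\tau\ge3$, (3.3) gives $\Delta(N_i)\le\Delta(N_i)^{1/6}r_i^{5/2}=o(r_i^{5/2})$. By (2.1), $f(x_{i+1})\le f(x_i)-\frac c2r_i^{5/2}$ for large $i$, and so $r_i\to0$.

Let a subsequence converge to $\bar x$. Passing to the limit in (2.4), with $g=f_{N_i}$ and $\gamma=1$, gives $f(w)\ge f(\bar x)-K\|w-\bar x\|^2$ for $w$ near $\bar x$. Thus $\bar x$ is stationary.

If Step 1 never ends, then $d^1_{f_N}(x_i)\to0$ as $N\to\infty$, and the same limit argument applies at $x_i$. □

## 4. Order of convergence of Algorithm 3.1.

In the next two propositions, $\hat x$ is a local minimizer at which the error bound holds, and we examine one execution of Step 2. By (1.3),

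$$\eta_{k+1}^2=\eta_k\eta_{k'}r,\qquad\eta_k\le\eta_{k'}\le r,\qquad r^{1/2}\le\mu_k\le r^{2^{-s}}.\tag{4.1}$$

In particular, $\mu_k\to0$ as $r\to0$, and the ball in rule (A) has radius at most $r^{3/4}$. We will propagate the estimates

$$e(z_k)\le C\eta_k,\qquad\|z_{l+1}-z_l\|\le C\eta_l\quad(0\le l<k).\tag{4.2}$$

**PROPOSITION 4.1.** *For every $C\ge1$ there is $C_1$ such that, if $\|z_0-\hat x\|$ and $r$ are sufficiently small and (4.2) holds for some $k<s$, then*

$$|g_k(z_k+h)-f(z_k+h)|\le C_1\eta_{k+1}^2\big(1+\|h\|^3/\eta_k^3\big)\quad\text{for }\|h\|\le r^{3/4}.\tag{4.3}$$

*Under Assumption 1.2, the same holds for $\tilde g_k$.*

*Proof.* The functions $\chi_k^j(\cdot,y)$ and $\phi^j(\cdot,y)$ agree at $z_k$, and $\nabla\chi_k^j(w,y)=\nabla\phi^j(z_{k'},y)+H^j(y)(w-z_{k'})$. Since the Hessians are Lipschitz,

$$\|\nabla\chi_k^j(w,y)-\nabla\phi^j(w,y)\|=O\big(\|w-z_{k'}\|(\|w-z_{k'}\|+\|z_{k'}-z_0\|)\big).$$

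By (4.2), $\|z_k-z_{k'}\|=O(\eta_{k'})$ and $\|z_{k'}-z_0\|=O(r)$. Integrating from $z_k$ to $z_k+h$ and using (4.1), we obtain

$$|(\chi_k^j-\phi^j)(z_k+h,y)|=O\big(\|h\|(\eta_{k'}+\|h\|)(r+\|h\|)\big)=O\big(\eta_{k+1}^2(1+\|h\|/\eta_k)^3\big).$$

This bound passes through the maxima and through the locally Lipschitz function $F$. Also, $|f_N-f|=O(r^{2\tau})=O(\eta_{k+1}^2)$ by (3.3). This proves (4.3). The last assertion follows from (3.6), because $\eta_k^3\le\eta_{k+1}^2$. □

**PROPOSITION 4.2.** *For every $C\ge1$ there is $C_2$ such that, if $\|z_0-\hat x\|$ and $r$ are sufficiently small and (4.2) holds for some $k<s$, then either rule yields*

$$\|z_{k+1}-z_k\|\le C_2\eta_k,\qquad e(z_{k+1})\le C_2\eta_{k+1},\qquad f(z_{k+1})-\hat f\le C_2\eta_{k+1}^2.\tag{4.4}$$

*Proof.* Write $z=z_k$, $\eta=\eta_k$, $\mu=\mu_k$, so that $\eta_{k+1}=\mu\eta$. Let $g$ be the model used.

*Rule* (A). Let $z_{k+1}=z+h$. Every feasible displacement $v$ satisfies $\|v\|\le\eta\mu^{-1/2}$. So, for small $r$, (4.3) gives

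$$|g(z+v)-f(z+v)|\le C_1\mu^2\eta^2+C_1\mu^{3/2}\|v\|^2\le C_1\mu^2\eta^2+\tfrac\mu2\|v\|^2.$$

A point of $S$ nearest to $z$ is feasible once $\mu^{-1/2}\ge C$. Comparing $z+h$ with that point, and using $f(z+h)\ge\hat f$, we find

$$\tfrac\mu2\|h\|^2\le\tfrac32\mu C^2\eta^2+2C_1\mu^2\eta^2.$$

Thus $\|h\|=O(\eta)$.

Now let $z+v$ be a point of $S$ nearest to $z+h$, and put $e_+:=e(z+h)=\|v-h\|$. Then $e_+\le\|h\|+e(z)=O(\eta)$. Hence $\|v\|=O(\eta)$, and $v$ is feasible. Comparing $h$ with this $v$, and using (4.3) and (2.7), gives

$$c_0e_+^2\le f(z+h)-\hat f\le\mu(\|v\|^2-\|h\|^2)+O(\mu^2\eta^2)=O(\mu\eta e_++\mu^2\eta^2).$$

It follows that $e_+=O(\mu\eta)$, and (4.4) holds.

*Rule* (B). Let $w_0=z,w_1,\dots,w_T$ be the points generated, where $T=1+\lceil(\ln\mu)^2\rceil$. Put $\delta_t:=\|w_{t+1}-w_t\|$ and $D_t:=g(w_t)-\hat f$. The models (3.2) built from points of $B(\hat x,1)$ form a uniform family. Let $K_0$ be its constant in Lemma 2.3.

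For a constant $A\ge C$ to be chosen below, put

$$\nu^2:=C_1(1+(7A)^3)\mu^2\eta^2.$$

When $r$ is small, depending on $A$, we have $T\nu\le\eta$ and $|g-f|\le\nu^2$ on $B(z,7A\eta)$. If $w_t\in B(z,A\eta)$, then $e(w_t)+\nu\le3A\eta$, so Lemma 2.3 applies at $w_t$. At $t=0$ it gives

$$\delta_0\le K_0(C+1)\eta,\qquad D_1\le K_0(C+1)^2\eta^2.$$

At any $w_t\in B(z,A\eta)$, the last two estimates in (2.6), together with (2.3), give

$$D_{t+1}\le K_1(\delta_t^2+\nu^2)\le2K_1(D_t-D_{t+1})+K_1\nu^2,$$

where $K_1$ depends only on $K_0$. With $\vartheta:=2K_1/(1+2K_1)<1$, this reads $D_{t+1}-K_1\nu^2\le\vartheta(D_t-K_1\nu^2)$. Consequently, if $t\ge1$ and $w_0,\dots,w_t\in B(z,A\eta)$, then

$$c_0e(w_t)^2\le f(w_t)-\hat f\le K_0(C+1)^2\vartheta^{t-1}\eta^2+(K_1+1)\nu^2.\tag{4.5}$$

The first estimate in (2.6) now gives $\delta_t\le K_2(\vartheta^{t/2}\eta+\nu)$ for these $t$ and for $t=0$, with $K_2$ independent of $A$. Choose

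$$A:=\max\Big\{C,\ K_2\Big(1+\frac1{1-\sqrt\vartheta}\Big)\Big\}.$$

Since $T\nu\le\eta$, summing the $\delta_t$ shows by induction that $w_0,\dots,w_T\in B(z,A\eta)$. Finally, $\vartheta^{T-1}\le\mu^2$ for small $\mu$, so (4.5) with $t=T$ proves (4.4). □

**THEOREM 4.3.** *Suppose that Assumption 1.1 holds and that Algorithm 3.1 generates a bounded infinite sequence $\{x_i\}$. Suppose that some accumulation point $\hat x$ is a local minimizer at which the error bound holds. Then $x_i\to\hat x$, and there is $K$ such that, for all large $i$, the test (3.4) is passed and*

$$\|x_{i+1}-\hat x\|\le K\|x_i-\hat x\|^{\tau(s,G)}.\tag{4.6}$$

*In particular, the convergence is Q-quadratic for $s=2$, $G=\{0,1\}$.*

*Proof.* By Theorem 3.2, $r_i\to0$, and by (3.3), $r_i>0$. Let $i$ be large and $x_i$ close to $\hat x$. Apply Lemma 2.3 with $g=f_{N_i}$, $\gamma=1$, and $\nu^2$ a fixed multiple of $r_i^3$. Since $\nu=o(r_i)$, there is a constant $C\ge1$ such that

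$$r_i/C\le e(x_i)\le Cr_i.$$

Thus (4.2) holds for $k=0$. Applying Proposition 4.2 $s$ times gives

$$\|z_s-x_i\|=O(r_i),\qquad e(z_s)=O(r_i^\tau),\qquad f(z_s)-\hat f=O(r_i^{2\tau}).$$

By (2.1) and (2.7),

$$f_{N_i}(z_s)-f_{N_i}(x_i)\le-c_0C^{-2}r_i^2+O(r_i^3)\le-r_i^{5/2},$$

so $x_{i+1}=z_s$. Hence there are $\varepsilon>0$, $i_0$, and $M$ such that

$$\|x_{i+1}-x_i\|\le Me(x_i),\qquad e(x_{i+1})\le Me(x_i)^\tau\le\tfrac12e(x_i)\tag{4.7}$$

whenever $i\ge i_0$ and $\|x_i-\hat x\|\le\varepsilon$.

Choose $i_1\ge i_0$ with $(1+2M)\|x_{i_1}-\hat x\|\le\varepsilon$. By induction using (4.7), all later iterates remain in $B(\hat x,\varepsilon)$, and $\|x_l-x_i\|\le2Me(x_i)$ for $l\ge i\ge i_1$. Letting $x_l\to\hat x$ along a subsequence gives $\|x_i-\hat x\|\le2Me(x_i)\to0$. Therefore

$$\|x_{i+1}-\hat x\|\le2M^2e(x_i)^\tau\le2M^2\|x_i-\hat x\|^\tau.\qquad\square$$

**COROLLARY 4.4.** *Under Assumptions 1.1 and 1.2, every bounded infinite sequence generated by Algorithm 3.1 converges to the unique minimizer with Q-order at least $\tau(s,G)$. For $s=2$ and $G=\{0,1\}$, the rate is quadratic, and Step 2 can be carried out by solving two convex quadratically constrained quadratic programs.*

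*Proof.* The function $f$ is strongly convex. Its minimizer is its only stationary point, and the error bound holds there. Apply Theorems 3.2 and 4.3, and use (3.5). □

## 5. A limit on the order of deterministic methods.

We now take $m=1$, $F(t)=t$, and $Y=[0,1]$, and grant a method more information than any discretization provides.

A *query* is a pair $(z,o)\in\mathbb R^n\times\{0,1,2\}$. Its answer consists of $\phi(z,y)$ and its $x$-derivatives up to order $o$, for *all* $y\in Y$. A *deterministic method* produces queries $(z_k,o_k)$, $k\ge0$, each an arbitrary function of the earlier answers. Memory and computation are unrestricted.

The method *eventually follows* $(s,G)$ on a given problem if there is $k_0$ such that, for all $i\ge0$ and $0\le l<s$,

$$o_{k_0+is+l}=\begin{cases}2,&l=0,\\1,&l\in G\setminus\{0\},\\0,&l\notin G.\end{cases}$$

Its iterates are then $x_i:=z_{k_0+is}$. Under the hypotheses of Theorem 4.3, Algorithm 3.1 is of this kind, since the query at its trial point $z_s$ can serve both for (3.4) and for the next iteration.

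**THEOREM 5.1.** *For every $n\ge1$ and every deterministic method, there is a problem satisfying Assumptions 1.1 and 1.2, with $I\preceq\nabla^2\phi\preceq3I$ and minimizer $\hat x$, that has the following property. If the method eventually follows a schedule $(s,G)$ with $s\le n+1$ on this problem, then for some $K$,*

$$\|x_i-\hat x\|\ge\exp(-K\tau(s,G)^i)\qquad\forall i\ge0.\tag{5.1}$$

*Hence neither the Q-order nor the R-order of its iterates exceeds $\tau(s,G)$.*

*Proof.* We index the components by sequences and hide the minimizer in one sequence $\omega$. Each query will reveal one more term of $\omega$.

Put $\delta:=1/(4\sqrt n)$. A constant $\varepsilon=\varepsilon(n)>0$ will be fixed in part (ii). Given $\varepsilon$, let

$$\beta:=\min\{\delta/2,\ 1/(12n),\ \sqrt{\varepsilon/32}\}.$$

(i) *The index set.* Let $\mathcal T$ consist of all sequences $t=(t_k)_{k\ge0}$ with $t_k=(u_k,v_k)$, where $u_k$ is one of the $2n$ signed coordinate vectors and $v_k\in\{0,1,2\}$. For given $t$, let $k'$ be the largest $l\le k$ with $v_l\ge1$, and $k''$ the largest $l\le k$ with $v_l=2$. Either index is $0$ if there is no such $l$. Define

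$$\rho_0:=1,\qquad\rho_{k+1}:=\beta\min\{\rho_k,(\rho_k\rho_{k'}\rho_{k''})^{1/2}\},\qquad a_k:=\sum_{l=0}^k\rho_lu_l,\tag{5.2}$$

with $a_{-1}:=0$ and $a(t)=a_\infty:=\lim a_k$. The number $\rho_k\le\beta^k$ depends only on $t_0,\dots,t_{k-1}$, and

$$\|a_l-a_k\|\le\delta\rho_k\qquad(k\le l\le\infty).\tag{5.3}$$

If $t$ and $\tilde t$ first differ at index $k$, then $\|a(t)-a(\tilde t)\|\le4\rho_k$.

Label the $6n$ possible terms by the even digits $0,2,\dots,12n-2$, and read $t$ as the base-$12n$ expansion of a number $y(t)\in[0,1]$. This identifies $\mathcal T$ with a compact set containing $0$. Sequences that first differ at $k$ satisfy

$$|y(t)-y(\tilde t)|\ge(12n)^{-k-1}.\tag{5.4}$$

We extend functions on $\mathcal T$ to $[0,1]$ affinely across the gaps, and as constants to the right of the largest point.

(ii) *The answers.* We construct $\omega\in\mathcal T$ and functions $b_0,b_1,\dots$ as the queries arrive, starting with $b_0\equiv16$. Let $\iota(t)$ be the first index at which $t$ differs from $\omega$. With $\iota(\omega)=\infty$ and $b_\infty\equiv0$, the final problem will be

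$$\phi(x,y(t)):=\|x-a(t)\|^2-b_{\iota(t)}(x).\tag{5.5}$$

From now on, $\rho_k,a_k,k',k''$ refer to $\omega$.

Suppose that $\omega_0,\dots,\omega_{k-1}$ and $b_0,\dots,b_k$ have been chosen, and that the query $(z_k,o_k)$ arrives. Put $v_k=2$ if $k=0$, or if $k\ge n$ and $v_{k-n},\dots,v_{k-1}$ are all less than $2$. Otherwise put $v_k=o_k$. Then $v_k\ge o_k$ and $k-k''\le n$.

The set $\{z_k\}\cup\{z_l:k''<l\le k\}$ has at most $n$ points. Hence some affine function $\pi_k$ with $\|\nabla\pi_k\|=1$ vanishes on it. Choose its sign so that $\pi_k(a_{k-1})\ge0$, and choose $u_k$ with $\langle\nabla\pi_k,u_k\rangle\ge n^{-1/2}=4\delta$. This determines $\omega_k=(u_k,v_k)$ and gives $\pi_k(a_k)\ge4\delta\rho_k$.

The function $p_k:=\rho_k\pi_k/\pi_k(a_k)$ satisfies $p_k(a_k)=\rho_k$, $p_k(z_k)=0$, and $\|\nabla p_k\|\le1/(4\delta)$. By (5.3), whatever the later terms of $\omega$ are,

$$p_k(a_l)\ge\tfrac34\rho_k,\qquad\|z_k-a_l\|\ge3\delta\rho_k\qquad(k\le l\le\infty).\tag{5.6}$$

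Let $\zeta$ be a fixed smooth function equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$. Define

$$b_{k+1}(x):=\varepsilon\rho_{k''}\,p_k(x)\,p_{k'}(x)\,\zeta\Big(\frac{x-a_{k''}}{\delta\rho_{k''}}\Big).\tag{5.7}$$

On the support of this function, (5.3) gives $|p_k|,|p_{k'}|\le2\rho_{k''}$. By the product rule, we can fix $\varepsilon$, depending only on $n$ and $\zeta$, so that

$$\|D^jb_{k+1}(x)\|\le\rho_{k''}^{3-j}\qquad(0\le j\le3,\ x\in\mathbb R^n).\tag{5.8}$$

We answer query $k$ from (5.5), with every $b_l$, $l>k$, replaced by zero. This uses only $\omega_0,\dots,\omega_k$ and $b_0,\dots,b_k$.

(iii) *The answers agree with the final problem.* It suffices to show that, for every $l\le k$, the function $b_{k+1}$ and its derivatives up to order $v_l$ vanish at $z_l$.

If $l\le k''$, then (5.6) gives $\|z_l-a_{k''}\|\ge3\delta\rho_l\ge3\delta\rho_{k''}$. So $z_l$ lies outside the support of $b_{k+1}$.

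If $k''<l\le k$, then $v_l\le1$ and $p_k(z_l)=0$, so $b_{k+1}(z_l)=0$. If moreover $v_l=1$, then $l\le k'$. Since $(k')''=k''$, we also have $p_{k'}(z_l)=0$, and hence $\nabla b_{k+1}(z_l)=0$.

(iv) *The assumptions hold, and $\hat x=a(\omega)$.* By (5.8), $I\preceq\nabla^2\phi\preceq3I$, and $\nabla^2\phi$ is 1-Lipschitz in $x$. Both properties survive the extension to $[0,1]$, which forms convex combinations.

Suppose that $t,\tilde t$ first differ at $k$. If $\iota(t)<k$, then $\iota(\tilde t)=\iota(t)$, and the two $b$-terms in (5.5) coincide. Otherwise both indices are at least $k$. By (5.8), $b_l$ and its first two derivatives are $O(\beta^l)$, because $(l-1)''\ge l-1-n$. So in either case, for bounded $x$, the values of $\phi$, $\nabla\phi$, and $\nabla^2\phi$ at $y(t)$ and $y(\tilde t)$ differ by $O(\beta^k)$. Since $\beta\le1/(12n)$, (5.4) shows that these maps are Lipschitz in $y$, and the extension preserves this. Assumptions 1.1 and 1.2 therefore hold, with dyadic grids for example.

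Put $\hat x:=a(\omega)$. By (5.3), the factor $\zeta$ in (5.7) equals $1$ at $\hat x$. Thus (5.6) and (5.2) give

$$b_{k+1}(\hat x)\ge\tfrac9{16}\varepsilon\rho_k\rho_{k'}\rho_{k''}\ge\tfrac9{16}\varepsilon\beta^{-2}\rho_{k+1}^2\ge16\rho_{k+1}^2.$$

Also $b_0=16\rho_0^2$. Since $\|\hat x-a(t)\|\le4\rho_{\iota(t)}$ for $t\ne\omega$, we have $\phi(\hat x,y)\le0$ for all $y$. On the other hand, $f(x)\ge\phi(x,y(\omega))=\|x-\hat x\|^2$. Hence $\hat x$ is the minimizer.

(v) *The rate.* Suppose that the method follows $(s,G)$ from index $k_0$ on, with $s\le n+1$. Then $v_k=o_k$ for all $k\ge k_0$. Put $L_k:=\ln(1/\rho_k)\ge0$. For $k=k_0+is$, induction on $l$ using (5.2) and (1.3) gives

$$L_{k+l}\le\tau_lL_k+l\ln(1/\beta)\qquad(0\le l\le s).$$

Thus $L_{k+s}\le\tau L_k+s\ln(1/\beta)$, and so $L_{k_0+is}=O(\tau^i)$. By (5.6), $\|x_i-\hat x\|\ge3\delta\rho_{k_0+is}$, which proves (5.1). □

The condition $s\le n+1$ always holds for $s\le2$. Hence the orders $3/2$, $7/4$, and $2$ in the first three rows of the table are optimal in every dimension.

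## 6. Order of convergence of the PQS algorithm.

Throughout this section, Assumption 1.2 holds and $\hat x$ is the minimizer. At $x_i$, the PQS algorithm chooses $N=N_i$ so that

$$D\Delta(N)\le|\bar\theta_N(x_i)|^\sigma,\tag{6.1}$$

where $D>0$ and $\sigma\ge3$ are parameters. Here $\bar\theta_N(x)$ is the minimum over $h$ of $\ell_{f_N}(x,h)+\frac\gamma2\|h\|^2$, with $\gamma$ a fixed positive multiple of $\sum_j\partial_jF(\psi_N(x))$. The algorithm then finds a minimizer $x^+$ of the model $\tilde g_0$ built at $z_0=x_i$. It accepts $x_{i+1}=x^+$ if

$$f_N(x^+)-f_N(x_i)\le\alpha\,[\tilde g_0(x^+)-f_N(x_i)],\tag{6.2}$$

where $\alpha\in(0,1)$, and backtracks otherwise. For a bounded infinite sequence, $N_i\to\infty$ and $x_i\to\hat x$ [15, Lemma 5.5 and Theorem 5.7].

We show that its order depends on how flat the maxima in (1.2) are. Related stability results for semi-infinite programs are due to Shapiro [18]. We use Hoffman's theorem [10]: for each matrix $M$ there is $K$ such that every consistent system $Mu\le b$ has a solution with $\|u\|\le K\|b\|$.

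**THEOREM 6.1.** *Suppose that Assumptions 1.1 and 1.2 hold and that the PQS algorithm, with $\sigma\ge4$, generates a bounded infinite sequence. Suppose that each $\hat Y_j:=\hat Y_j(\hat x)$ is finite and that, for some $q\ge2$ and $c_1>0$,*

$$\psi^j(\hat x)-\phi^j(\hat x,y)\ge c_1\operatorname{dist}(y,\hat Y_j)^q\qquad\forall y\in Y_j.\tag{6.3}$$

*If $q>2$, suppose also that $\nabla^3\phi^j$ exists and is Lipschitz in $(x,y)$ on bounded sets. Then the Q-order is at least*

$$\varsigma:=\min\{2,\ 3q/(2q-2)\}.$$

*In particular, the convergence is quadratic when $q\le4$.*

*Proof.* Put $r:=\|x_i-\hat x\|$ and $N=N_i$. We have

$$\ell_{f_N}(x_i,h)=\ell_f(\hat x,h)+O\big((r+\Delta(N))(1+\|h\|)\big),$$

and $\ell_f(\hat x,h)\ge f'(\hat x;h)\ge0$. Hence $|\bar\theta_N(x_i)|=O(r+\Delta(N))$. Since $\Delta(N_i)\to0$, (6.1) gives $\Delta(N)=O(r^4)$.

Let $Q^j(\cdot,y)$ be the quadratic Taylor polynomial of $\phi^j(\cdot,y)$ at $x_i$. Put

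$$V^j(w):=\max_{y\in Y_j}Q^j(w,y)-\psi^j(\hat x),\qquad\lambda:=\nabla F(\psi(\hat x)).$$

For $\varrho:=\|w-\hat x\|\le r$ we have $V(w)=O(\varrho+r^3)$. Also $\nabla\tilde F(\psi(\hat x))=\lambda+O(r^2)$. By (3.6),

$$\tilde g_0(w)=\tilde F(\psi(\hat x))+\langle\lambda,V(w)\rangle+\tfrac12\langle V(w),\nabla^2\tilde F\,V(w)\rangle+O(r^2\varrho+r^4).\tag{6.4}$$

The remainder $E^j(y):=Q^j(\hat x,y)-\phi^j(\hat x,y)$ is $O(r^3)$. Its integral form shows that it is Lipschitz in $y$ with constant $O(r^b)$, where $b=2$ if $q=2$ and $b=3$ if $q>2$. Consider the polyhedral function

$$\Lambda(u):=\sum_j\lambda^j\max_{a\in\hat Y_j}\{E^j(a)+\langle\nabla\phi^j(\hat x,a),u\rangle\}.$$

It differs from $f'(\hat x;u)$ by $O(r^3)$, uniformly in $u$. So it attains a minimum $\Lambda^*=O(r^3)$. The inequality $\Lambda(u)\le\Lambda^*$ is a linear system with a fixed matrix and a right-hand side of size $O(r^3)$. By Hoffman's theorem, $\Lambda$ has a minimizer $u^*=O(r^3)$.

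We have $\nabla Q^j(\hat x,y)=\nabla\phi^j(\hat x,y)+O(r^2)$, and the $Q^j(\cdot,y)$ are uniformly strongly convex. Restricting the maxima to $\hat Y_j$ therefore gives, for some $c_2>0$,

$$\langle\lambda,V(w)\rangle\ge\Lambda^*+c_2\varrho^2-O(r^2\varrho).\tag{6.5}$$

For $y\in Y_j$, let $a$ be a nearest point of $\hat Y_j$, and put $t=\|y-a\|$. By (6.3),

$$Q^j(\hat x+u^*,y)-\psi^j(\hat x)\le E^j(a)+\langle\nabla\phi^j(\hat x,a),u^*\rangle+Kr^bt-c_1t^q+O(r^5).$$

Since $\max_{t\ge0}(Kr^bt-c_1t^q)=O(r^{bq/(q-1)})=O(r^{2\varsigma})$, it follows that

$$\langle\lambda,V(\hat x+u^*)\rangle\le\Lambda^*+O(r^{2\varsigma}).\tag{6.6}$$

The quadratic term in (6.4) is nonnegative, and it is $O(r^6)$ at $\hat x+u^*$. Fix $A>0$. For small $r$ and $\|w-\hat x\|=Ar^\varsigma$, (6.4)–(6.6) give

$$\tilde g_0(w)-\tilde g_0(\hat x+u^*)\ge(c_2A^2-K'A-K')r^{2\varsigma},$$

with $K'$ independent of $A$. The right side is positive for large $A$. By convexity of $\tilde g_0$, $\|x^+-\hat x\|\le Ar^\varsigma$.

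Finally, $\tilde g_0(x^+)-f_N(x_i)\le\tilde g_0(\hat x)-f_N(x_i)\le-c_0r^2+O(r^3)$, while $f_N(x^+)-\tilde g_0(x^+)=O(r^3)$. So (6.2) holds for large $i$, and $x_{i+1}=x^+$. □

*Example 6.2.* The order in Theorem 6.1 is exact for every even $q\ge6$, even with analytic data. Let $n=m=1$, $F(t)=t$, $Y=[-1,1]$, and, for an integer $p\ge3$,

$$\phi(x,y):=x^2+2xy^p-y^{2p}+y(x-\sin x).$$

Then $1\le\nabla^2\phi\le3$, $\phi(x,0)=x^2$, and $\phi(0,y)=-y^{2p}$. Thus $\hat x=0$, and (6.3) holds with $q=2p$.

Consider a sequence as in Theorem 6.1, and put $\epsilon_i:=(|x_i|^3/6)^{1/(2p-1)}$. For bounded $\xi$, the quadratic Taylor polynomial of $x-\sin x$ at $x_i$, evaluated at $\epsilon_i^p\xi$, equals $(1+o(1))x_i^3/6$. Also $\Delta(N_i)=O(x_i^4)=o(\epsilon_i^{2p})$. Substitute $y=\epsilon_iv$. Along any subsequence on which $x_i$ has constant sign $\pm$, we obtain

$$\epsilon_i^{-2p}\tilde g_0(\epsilon_i^p\xi)\to R_\pm(\xi):=\max_{v\in\mathbb R}\{\xi^2+2\xi v^p-v^{2p}\pm v\},$$

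locally uniformly in $\xi$.

The function $R_\pm$ is strongly convex, and $R_\pm'(0)=2v_\pm^p\neq0$, where $v_\pm$ is the unique maximizer of $\pm v-v^{2p}$. Hence its minimizer $\xi_\pm$ is nonzero. By convexity, $x_{i+1}/\epsilon_i^p\to\xi_\pm$. So $|x_{i+1}|$ is eventually bounded above and below by positive multiples of $|x_i|^{3p/(2p-1)}$.

This order is $9/5$ for $p=3$ and tends to $3/2$ as $p\to\infty$. On each of these problems, Corollary 4.4 gives quadratic convergence for Algorithm 3.1 with $s=2$, $G=\{0,1\}$.

## 7. Conclusion.

For bounded iterates, the strong convexity required in [15] can be replaced by an error bound at a local minimizer that is an accumulation point. One further evaluation of values and gradients per iteration then raises the order from 3/2 to 2. More generally, each schedule yields the order (1.4), and for $s\le n+1$ no deterministic method following that schedule can guarantee more.

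Theorem 5.1 does not cover randomized methods, longer schedules, or classes of smoother components. All rates here are asymptotic, and we have not tested the algorithm numerically.
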